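\documentclass[11pt,letterpaper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Tie}{\textsc{Tie}}
\newcommand{\Exact}{\textsc{Exact}}

\title{How Fast Can an Alarm Be Explained?\\
Lower Bounds for Exact Causal Score Attribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Takada and Shingaki divide the change in a quadratic alarm score among the structural functions and exogenous laws of a linear structural causal model (SCM). They compute the exact Shapley values on \(d\) variables in \(O(d^4)\) operations. We ask how far this cost can fall.
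Under the 3-uniform hyperclique hypothesis, even deciding whether two attributions are equal takes \(d^{5/2-o(1)}\) time. Exact Shapley attribution is then polynomially harder than matrix multiplication, which suffices for all Banzhaf values of the same game.
Under the Strong Exponential Time Hypothesis (SETH), writing down one attribution as a fraction takes \(d^{3-o(1)}\) time, even for a sparse Gaussian model scored by one squared sensor.
For scores of order \(k\ge3\) we nearly determine the complexity. On graphs of depth \(\ell\), SETH forces about \(\ell d^{k-1}\) operations, and about \(\ell^2d^{k-1}\) time for rational output. A new moment recursion matches both exponents to within \(0.372\), and this gap tends to zero as \(k\) grows.
The same construction shows that one feedback edge rules out polynomial-time computation to high precision.
\end{abstract}

\section{Introduction}

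When an alarm score drifts, a Shapley report divides the drift among the parts of the causal model that changed. The report averages over exponentially many hybrid models. \citet{takada2026} nevertheless compute it exactly in \(O(d^4)\) operations for ordered linear SCMs and quadratic scores. Their largest example has 500 variables and takes about eleven minutes, so the exponent matters for larger systems.

Their program has an inner loop that propagates moments and an outer loop over \(d\) quadrature nodes. Rational output would add a third loop over digits. Which of these loops can be removed? The inner one is linear algebra, and one might hope that the whole report costs only a few matrix products. One might also hope that a score such as \(x_d^4\), which reads a single sensor, can be handled without a large table of fourth moments.

Known lower bounds leave these questions open. Counting-complexity results separate polynomial from intractable Shapley problems but do not bound the degree of the polynomial \citep{vandenbroeck2022,arenas2023}. Query lower bounds apply only to methods that see the game through its coalition values \citep{uribarri2026}, whereas the moment program reads the SCM itself.

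We treat the quadrature variable as a resource for computation. A chain of changed mechanisms multiplies a signal, on average, by a power of that variable, so its exponent can store about \(\log d\) bits. A further chain makes the Shapley integral return any chosen coefficient. Hard counting problems can then be placed inside a single attribution. This leads to three results.
\begin{itemize}
\item \textbf{Lower bounds for the original problem.} For quadratic scores, the exponent \(4\) cannot be lowered below \(5/2\), however fast matrices can be multiplied. Rational output needs exponent at least \(3\). These bounds rest on the hyperclique hypothesis and SETH, respectively.
\item \textbf{Near-optimal exponents at every higher order.} We give an algorithm for scores of order \(k\ge3\) and a lower bound that nearly matches it in both the number of variables and the depth. All three loops are needed.
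\item \textbf{A barrier for feedback.} Under SETH, the polynomial-time guarantee does not extend to graphs with one feedback edge.
\end{itemize}

\section{Causal Score Attribution as a Computational Problem}
\label{sec:setup}

\paragraph{Endpoints, players, and estimand.}
We use the game of \citet{takada2026}. The reference regime \(r=0\) and the incident regime \(r=1\) satisfy
\[
x_j=b_j^{(r)\top}x_{<j}+e_j,\qquad e_j\sim Q_j^{(r)},\qquad j\in[d],
\]
with independent disturbances. Player \(\mathtt F_j\) replaces \(b_j^{(0)}\) by \(b_j^{(1)}\), and player \(\mathtt Q_j\) replaces \(Q_j^{(0)}\) by \(Q_j^{(1)}\). The value \(v(U)\) of a coalition is the mean of the score \(\tau(x)\) after its replacements. Let \(R_p\) contain each player \(u\) independently with probability \(p_u\), and put \(\widetilde T(p)=\E\,v(R_p)\). The Shapley value is \citep{owen1972}
\begin{equation}
\Phi_u=\int_0^1\partial_u\widetilde T(t\mathbf 1)\,dt,
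\qquad
\partial_u\widetilde T(p)=\E\bigl[v(R_p\cup\{u\})-v(R_p\setminus\{u\})\bigr].
\label{eq:owen}
\end{equation}
The Banzhaf value is the integrand at \(t=1/2\).

\paragraph{Depth and score order.}
The \emph{depth} \(\ell\le d\) is the largest number of nodes on a directed path in the union of the two graphs. A score has \emph{order} \(k\) if it is a sum of \(O(d)\) products of \(k\) affine forms. Constant forms are allowed, so order \(k\) includes all lower orders. Every quadratic score has order two, since
\[
x^\top Wx+z^\top x=\sum_ix_i\{(Wx)_i+z_i\}.
\]
Orders three and four include skewness and kurtosis monitors of fitted components. Throughout, \(k\) is fixed and constants may depend on it.

\paragraph{Tasks and cost model.}
The input lists the nonzero slopes, the first \(k\) moments of each law, and the nonzero score coefficients. All are integers of size \(d^{O(1)}\). Time is measured on a random-access machine with \(O(\log d)\)-bit words. We study two tasks:
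\begin{itemize}
\item \Exact: given \(u\), output \(\Phi_u\) as a reduced fraction.
\item \Tie: given \(u\) and \(u'\), decide whether \(\Phi_u=\Phi_{u'}\).
\end{itemize}
Any method that compares attributions exactly solves \Tie. This task also captures operation counts. An explicit division-free program for \(\Phi\) can be run modulo a random \(O(\log d)\)-bit prime at unit cost per operation, which solves \Tie\ with high probability (Supplement Sec.~\ref{app:upper}). The \(O(d^4)\) program is of this kind once its quadrature uses \(2d\) integer nodes.

Our hard instances are \emph{simple}, in the following sense. All disturbances are Gaussian with unit variance. The means of two root nodes move from \(0\) to \(1\), and all other disturbance means are zero. Slopes are integers of absolute value at most \(k\). The score is a positive combination of \(O(1)\) powers \(x_j^k\).

\paragraph{Hardness hypotheses.}
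Both hypotheses, and all our lower bounds, concern randomized algorithms with bounded error.

\begin{assumption}[Hyperclique hypothesis (HC)]
For no \(\varepsilon>0\) can one decide in time \(O(n^{5-\varepsilon})\) whether a 3-uniform hypergraph on \(n\) vertices has five vertices all of whose triples are edges.
\end{assumption}

\begin{assumption}[SETH]
For every \(\delta>0\) there is a \(q\) such that satisfiability of \(q\)-CNF formulas on \(n\) variables cannot be decided in time \(O(2^{(1-\delta)n})\).
\end{assumption}

HC is one case of the hypothesis of \citet{lincoln2018}, who show that its failure would give an exponentially faster algorithm for Max-3-SAT. SETH goes back to \citet{impagliazzo2001}. Table~\ref{tab:exponents} summarizes the resulting bounds.

\begin{table}[t]
\centering
\begin{tabular}{@{}lcccc@{}}
\toprule
& \multicolumn{2}{c}{\Tie\ (operation count)} & \multicolumn{2}{c}{\Exact}\\
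\cmidrule(lr){2-3}\cmidrule(l){4-5}
Score order & Lower & Upper & Lower & Upper\\
\midrule
\(2\) & \(5/2\) & \(3.372\) & \(3\) & \(4.372\)\\
\(3\) & \(3\) & \(3.372\) & \(4\) & \(4.372\)\\
\(4\) & \(4\) & \(4.251\) & \(5\) & \(5.251\)\\
\(k\to\infty\) & \(k\) & \(k+o(1)\) & \(k+1\) & \(k+1+o(1)\)\\
\bottomrule
\end{tabular}
\caption{Exponents of \(d\) proved here for unrestricted depth. The entry \(5/2\) assumes HC, and the other lower bounds assume SETH. The upper bounds are unconditional and cover all \(2d\) players at once.}
\label{tab:exponents}
\end{table}

\paragraph{Relation to Shapley complexity and fine-grained reductions.}
Mechanism-replacement games with one player per node are studied by \citet{budhathoki2021} and \citet{quintas2024}. Our lower bounds hold for those games too (Supplement Sec.~\ref{app:extensions}). For feature attribution, Shapley values are polynomially equivalent to expectations \citep{vandenbroeck2022}, and related work classifies other indices and models \citep{arenas2023,barcelo2025,marzouk2025}. We show that the polynomial loss in passing from expectations to Shapley values can be unavoidable. For tree models, \citet{karczmarz2022} compute Banzhaf values faster than Shapley values by a factor of the depth, but that is a comparison of upper bounds. We know of no earlier lower bound on the exponent for the present game.

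Several of our tools are borrowed. Splitting a formula into blocks of variables follows \citet{williams2005}. Enforcing many equalities through one sum uses the sphere argument of \citet{behrend1946}, as in \citet{abboud2014} and \citet{abboud2019}. Our coefficient filter is a row of the inverse Hilbert matrix \citep[see][]{choi1983}. The algorithm keeps the reverse sweep and quadrature of \citet{takada2026}. It adds the usual splitting of multiplicative noise into a mean and a fluctuation \citep[e.g.,][]{lu2002} and a divide-and-conquer schedule like that of \citet{hoeven2002}.

\section{A Lower Bound for Quadratic Scores}
\label{sec:quadratic}

\paragraph{Switch networks.}
A \emph{switch network} is a directed acyclic graph with edge weights \(\pm1\), a designated input node, and some other nodes marked as \emph{switches}. Each switch carries a bit \(\xi\). The \emph{signal} of the input is \(1\). The signal of any other node is the weighted sum of its parents' signals, multiplied by \(\xi\) if the node is a switch. We write \(\E_t\) for expectation over independent Bernoulli\((t)\) bits, and put
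\[
\nu=8t(1-t).
\]
Signals can be copied and added, so multiplication by an integer \(w\) takes \(O(\log(2+|w|))\) nodes and edges.

A switch models a node whose slopes are zero in the reference regime. A signal is then the total effect of the input in a hybrid SCM. Each bit acts at only one node, so we need a way to make separate signals interact.

\begin{lemma}[Pairing]
\label{lem:pair}
Let \((X_\rho,Y_\rho)\) be a finite family of pairs of signals. With \(O(1)\) new nodes and edges per pair, one can form signals \(X^*_\rho,Y^*_\rho\) such that
\[
\E_t[X^*_\rho Y^*_{\rho'}\mid\text{old bits}]=\nu\,X_\rho Y_\rho\,\mathbf 1\{\rho=\rho'\}.
\]
\end{lemma}

The next lemma shows that integrating over \(t\) does not make the problem easier. Any one coefficient can be read from two attributions. Write \([t^J]F\) for the coefficient of \(t^J\) in \(F\).

\begin{lemma}[Coefficient realization]
\label{lem:realize}
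Fix \(k\ge2\). Let \(X_1,\ldots,X_k\) be signals for which \(F(t)=\E_t[X_1\cdots X_k]\) has degree at most \(D\), where \(D\ge2\), and let \(0\le J\le D\). In time nearly linear in its size, one can build a simple instance of order \(k\) with
\[
\Phi_{\mathtt Q_1}-\Phi_{\mathtt Q_2}=C\,[t^J]F,
\]
where \(C=C(k,D,J)\) is an explicit positive rational number. Its node count, edge count, and depth are each at most a constant times that of the network, plus \(O(D\log D)\).
\end{lemma}

\paragraph{Counting hypercliques with an attribution.}
It remains to build a small network with a coefficient that is hard to compute.

\begin{theorem}[Quadratic-score lower bound]
\label{thm:quadratic}
Assume HC. For no \(\varepsilon>0\) can \Tie\ be solved for quadratic scores in time \(O(d^{5/2-\varepsilon})\), even on simple instances.
\end{theorem}

The network has \(d=n^{2+o(1)}\) nodes and tests five vertices \((i_1,i_2,j_1,j_2,z)\). One pairing layer is indexed by \((i_1,i_2)\) and a second by \((j_1,j_2)\). Two routes join the layers. A dense route checks the four vertices together. A narrow route remembers only \(i_1\), which leaves room for a chain of about \(n\) switches per value. The vertex \(z\), and a copy of \(i_2\), travel in the exponent of \(t\). Every triple of vertices then meets somewhere in the network. Supplement Secs.~\ref{app:pair}--\ref{app:quadratic} prove the two lemmas and the theorem.

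\paragraph{The cost of the integral.}
Theorem~\ref{thm:upper} below computes all \(2d\) integrands in~\eqref{eq:owen} at any one \(t\) in \(O(d^{2.372})\) operations. This gives all Banzhaf values. Since \(2.372<5/2\), HC separates Shapley from Banzhaf values by a polynomial factor in the same game.

\section{Near-Optimal Exponents for Higher-Order Scores}
\label{sec:higher}

\paragraph{Innovation moments.}
Carrying all moments of order \(k\) through the recursion of \citet{takada2026} would use a table of size \(d^k\) and \(O(d^{k+2})\) operations. We instead track moments of the innovations of the randomly switched system. Such a moment vanishes unless its largest index is repeated, so only \(O(d^{k-1})\) entries remain.

For \(k\ge3\), let \(\omega_k\) be the exponent of multiplying an \(n\times n\) matrix by an \(n\times n^{k-2}\) matrix. Then \(k-1\le\omega_k\) and \(\omega_{k+1}\le\omega_k+1\). It is known that \(\omega_3<2.372\) and \(\omega_4<3.251\) \citep{alman2025}, and that \(\omega_k-(k-1)\to0\) \citep{lotti1983}.

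\begin{theorem}[All-component computation at order \(k\)]
\label{thm:upper}
Fix \(k\ge3\) and \(\varepsilon>0\). For scores of order \(k\), the gradient \(\nabla\widetilde T(p)\) can be computed in \(O(d^{\omega_k+\varepsilon})\) arithmetic operations, and the Shapley vector in \(O(\ell d^{\omega_k+\varepsilon})\). Moreover, \Tie\ can be solved in randomized time \(O(\ell d^{\omega_k+\varepsilon})\), and \Exact\ for all players in deterministic time \(O(\ell^2d^{\omega_k+\varepsilon})\).
\end{theorem}

\paragraph{Three unavoidable factors.}
The last bound multiplies the costs of about \(d^{k-1}\) moments, \(\ell\) quadrature nodes, and \(\ell\) words of precision. The product is necessary, even when the graph is sparse and only one attribution is requested.

\begin{theorem}[Joint lower bound in size and depth]
\label{thm:seth}
Assume SETH, and fix \(k\ge2\), \(\gamma\in(0,1]\), and \(\varepsilon>0\). Consider simple instances of order \(k\) with \(d^{1+o(1)}\) edges and depth at most \(d^\gamma\).
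\begin{enumerate}
\item[(i)] \Tie\ cannot be solved in time \(O(d^{k-1+\gamma-\varepsilon})\).
\item[(ii)] \Exact\ cannot be solved in time \(O(d^{k-1+2\gamma-\varepsilon})\), even when the score is a single power \(x_j^k\).
\end{enumerate}
\end{theorem}

For \(k\ge3\), the upper and lower exponents differ by \(\omega_k-(k-1)\) at every \(\gamma\). They coincide if square matrices can be multiplied in \(n^{2+o(1)}\) operations. For \(k=2\) and \(\gamma=1\), part (ii) gives a cubic lower bound for the original problem, on instances whose input and output both have length \(d^{1+o(1)}\).

The proof of (ii) splits a formula's variables into \(k+1\) blocks. Node labels store \(k-1\) of them, the exponent of \(t\) stores one, and the position of a digit in the answer stores the last. Supplement Secs.~\ref{app:upper} and~\ref{app:seth} prove the two theorems.

\paragraph{Feedback corollary.}
In a cyclic model, define each hybrid by solving its linear equations. Signals can then traverse a loop repeatedly, so a quadratic score involves all powers of a total effect.

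\begin{corollary}[One feedback edge]
\label{cor:feedback}
Assume SETH. Consider linear Gaussian models with rational slopes that become acyclic when one unchanged edge is deleted. No algorithm computes \(\Phi_u\) to within \(2^{-b}\) in time polynomial in \(b\) and the input length. This holds for the score \(x_j^2\), with loop gain at most \(1/2\) in absolute value in every hybrid.
\end{corollary}

The proof is in Supplement Sec.~\ref{app:feedback}.

\section{Conclusion and Limitations}

Exact causal score attribution has a polynomial cost that better linear algebra cannot remove. From order three onward, the remaining gap in the exponent is the gap in rectangular matrix multiplication. At order two, the bounds proved here do not meet. All our lower bounds are conditional and worst-case. They also concern exact answers: the hard instances rely on cancellation between large terms, and they do not exclude faster methods with a fixed additive tolerance. We take both endpoints as given and make no claim about estimating them.

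\clearpage
\begin{center}
\Large\bfseries Supplementary Material
\end{center}
\appendix
\numberwithin{equation}{section}

\noindent\textbf{Appendix organization.}
Appendix~\ref{app:extensions} extends the lower bounds to related reports and restricted models. Appendix~\ref{app:algorithm} describes the algorithm. Appendix~\ref{app:proofs} proves the results in the order in which they were stated.

\section{Extensions to Related Reports}
\label{app:extensions}

These remarks refer to the instances built in Sec.~\ref{app:realize}.

\paragraph{Paired-node games.}
At most one of \(\mathtt F_j,\mathtt Q_j\) changes at each node. The other is a null player, and deleting null players preserves Shapley values. The lower bounds therefore hold when the two components of a node switch together.

\paragraph{Signs and relative error.}
Attach all copies to root \(1\) and use the signed score weights \(\lambda_{\sigma,\mu}\). Then \(\Phi_{\mathtt Q_1}=C[t^J]F\). For signed scores, the \Tie\ bounds thus apply to deciding whether one attribution is positive, and to approximating it within any multiplicative factor.

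\paragraph{Stable hybrids and small shifts.}
Give the roots level \(0\). Number the nodes of each copy \(1,\ldots,V\) in a common causal order, with the output last. Multiply each slope from level \(i\) to level \(j\) by \(\theta^{j-i}\), where \(\theta=2^{-\lceil3\log_2d\rceil}\). The total effect of a root on an output is multiplied by \(\theta^V\), and the proof goes through with \(C\) replaced by \(\theta^{kV}C\). Now the total absolute change in slopes is at most \(k/d\). For large \(d\), every hybrid slope matrix also satisfies \(\|(I-B^U)^{-1}\|_{\mathrm{op}}\le2\). So the \Tie\ bounds hold for stable hybrids and small function shifts, if slopes may be floating-point numbers with \(O(\log d)\)-bit exponents.

\section{The Innovation-Moment Algorithm}
\label{app:algorithm}

We use the polarization identity
\begin{equation}
2^kk!\,X_1\cdots X_k=\sum_{\sigma\in\{\pm1\}^k}\sigma_1\cdots\sigma_k\,(\sigma_1X_1+\cdots+\sigma_kX_k)^k.
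\label{eq:polar}
\end{equation}

\paragraph{Innovations.}
Fix \(p\in[0,1]^{2d}\). Draw \(R_p\), and draw \(x\) from its hybrid. Let \(\xi_j\) indicate \(\mathtt F_j\in R_p\), write \(p_j=p_{\mathtt F_j}\), and let \(e_j\) be the selected disturbance, with overall mean \(\bar\mu_j\). The \(2d\) variables \(\xi_j,e_j\) are independent, and their moments are polynomials in \(p\). With \(\delta_j=b_j^{(1)}-b_j^{(0)}\), define
\[
y_j=\delta_j^\top x_{<j},\qquad
\eta_j=e_j-\bar\mu_j+(\xi_j-p_j)y_j,\qquad \eta_0=1.
\]
Then \(x_j=(b_j^{(0)}+p_j\delta_j)^\top x_{<j}+\bar\mu_j+\eta_j\). Hence \(x_j\) is a linear combination of \(\eta_0,\ldots,\eta_j\) with deterministic coefficients.

By~\eqref{eq:polar}, the score is a linear combination of \(k\)th powers of \(O(d)\) affine forms. Call these forms \(y_{d+1},\ldots,y_{d'}\), padding with zero forms so that \(d'+1\) is a power of two. Set \(\eta_j=0\) for \(j>d\). One unit-triangular inversion and one matrix product give a matrix \(M\) with
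\[
y_j=\sum_{0\le i<j}M_{ji}\eta_i,\qquad 1\le j\le d'.
\]

\paragraph{Recursion.}
Let \(\Gamma(i_1,\ldots,i_k)=\E[\eta_{i_1}\cdots\eta_{i_k}]\). For \(0\le s\le k\) and \(i_{s+1},\ldots,i_k<j\), put
\begin{equation}
C_s(j;i_{s+1},\ldots,i_k)
:=\E[y_j^s\eta_{i_{s+1}}\cdots\eta_{i_k}]
=\sum_{i_1,\ldots,i_s<j}M_{ji_1}\cdots M_{ji_s}\Gamma(i_1,\ldots,i_k).
\label{eq:contract}
\end{equation}
In particular, \(C_0(j;\cdot)=\Gamma(\cdot)\). Let \(j^{[r]}\) denote \(r\) copies of \(j\), and let \(\mathbf i\) list \(k-r\) indices below \(j\). For \(1\le j\le d\), the pair \((\xi_j,e_j)\) is independent of \((y_j,\eta_0,\ldots,\eta_{j-1})\). The binomial theorem gives
\begin{equation}
\Gamma(j^{[r]},\mathbf i)=\sum_{s=0}^r\binom rs
\E[(\xi_j-p_j)^s]\,\E[(e_j-\bar\mu_j)^{r-s}]\,C_s(j;0^{[r-s]},\mathbf i).
\label{eq:recursion}
\end{equation}
The term \(s=1\) is zero, so \(C_1\) is never needed. For \(r=1\) the whole sum is zero, so \(\Gamma\) is supported on tuples whose maximum is repeated. These entries and the arrays \(C_2,\ldots,C_k\) have total size \(O(d^{k-1})\).

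\paragraph{Procedure.}
Initialize \(C_2,\ldots,C_k\) to zero and set \(\Gamma(0^{[k]})=1\). Process the interval \(\{0,\ldots,d'\}\) by the following rules.
\begin{enumerate}
\item For a singleton \(\{j\}\) with \(1\le j\le d\), use~\eqref{eq:recursion} and symmetry to fill the entries of \(\Gamma\) with maximum \(j\). Other singletons need no work.
\item For a longer interval with halves \(I_1<I_2\), first process \(I_1\). Next, for all \(j\in I_2\) and \(s\ge2\), add to \(C_s(j;\cdot)\) the terms of~\eqref{eq:contract} with \(\max(i_1,\ldots,i_k)\in I_1\). Then process \(I_2\).
\end{enumerate}
Finally, combine the values \(C_k(j)=\E y_j^k\), \(j>d\), to obtain \(\widetilde T(p)\).

\section{Proofs and Technical Lemmas}
\label{app:proofs}

\subsection{Pairing: proof of Lemma~\ref{lem:pair}}
\label{app:pair}

\begin{proof}
For each \(\rho\), feed \(X_\rho+Y_\rho\) into two new switches and \(X_\rho-Y_\rho\) into two more. Let \(\zeta_\rho\) be the difference of the first two bits and \(\zeta'_\rho\) the difference of the other two. Signed sums of the four switch signals give
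\[
X^*_\rho=\zeta_\rho(X_\rho+Y_\rho)+\zeta'_\rho(X_\rho-Y_\rho),\qquad
Y^*_\rho=\zeta_\rho(X_\rho+Y_\rho)-\zeta'_\rho(X_\rho-Y_\rho).
\]
The differences are independent of each other and of the old bits. Each has mean zero and variance \(2t(1-t)\). The conditional expectation therefore vanishes for \(\rho\ne\rho'\). For \(\rho=\rho'\) it equals
\(2t(1-t)\{(X_\rho+Y_\rho)^2-(X_\rho-Y_\rho)^2\}=\nu X_\rho Y_\rho\).
\end{proof}

\subsection{Coefficient realization: proof of Lemma~\ref{lem:realize}}
\label{app:realize}

\begin{proof}
\emph{Step 1: a filter for one coefficient.}
Expand in partial fractions
\[
R(w):=\frac{\prod_{0\le i\le D,\ i\ne J}(w-i)}{\prod_{j=1}^{D+1}(w+j)}
=\sum_{j=1}^{D+1}\frac{\kappa_j}{w+j},
\qquad
\kappa_j=\frac{(-1)^{D+j-1}(j+D)!}{(j+J)\,((j-1)!)^2\,(D+1-j)!}.
\]
The polynomial \(\kappa(t)=\sum_j\kappa_jt^{j-1}\) satisfies \(\int_0^1t^w\kappa(t)\,dt=R(w)\) for \(w\ge0\). Since \(R\) vanishes on \(\{0,\ldots,D\}\setminus\{J\}\), we get \(\int_0^1F\kappa\,dt=R(J)\,[t^J]F\).

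The coefficients \(\kappa_j\) are large, but their ratios involve only small integers:
\[
\frac{\kappa_{j+1}}{\kappa_j}=\frac{\alpha_j}{\beta_j},\qquad
\alpha_j=-(j+D+1)(j+J)(D+1-j),\qquad \beta_j=j^2(j+J+1).
\]
Using new bits \(\xi_1,\ldots,\xi_D\), append the signals
\[
P_0=Z_0=X_k,\qquad P_j=\alpha_j\xi_jP_{j-1},\qquad Z_j=\beta_jZ_{j-1}+P_j\qquad(1\le j\le D).
\]
This takes \(O(D\log D)\) nodes and edges, and
\[
\E_t[Z_D\mid\text{old bits}]
=X_k\sum_{j=0}^Dt^j\prod_{i\le j}\alpha_i\prod_{i>j}\beta_i
=X_k\,\frac{\beta_1\cdots\beta_D}{\kappa_1}\,\kappa(t).
\]
Here
\[
\beta_1\cdots\beta_D=\frac{(D!)^2(D+J+1)!}{(J+1)!},\quad
\kappa_1=(-1)^D\frac{D+1}{J+1},\quad
R(J)=(-1)^{D-J}\frac{(J!)^2(D-J)!}{(D+J+1)!}.
\]
After replacing \(X_k\) by \((-1)^JZ_D\), we therefore have
\begin{equation}
\int_0^1\E_t[X_1\cdots X_k]\,dt=C_0\,[t^J]F,\qquad C_0=\frac{(D!)^2J!\,(D-J)!}{D+1}.
\label{eq:filter}
\end{equation}

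\emph{Step 2: from signals to an SCM.}
For each \(\sigma\in\{\pm1\}^k\) and \(\mu\in[k]\), take a separate copy of the filtered network. Add an output node \(o(\sigma,\mu)\) with signal \(g_\sigma=\sum_b\sigma_bX_b\), and put
\[
\lambda_{\sigma,\mu}=\sigma_1\cdots\sigma_k\,(-1)^{k-\mu}\binom k\mu .
\]
Join the copy's input, by an edge of slope \(\mu\), to root \(1\) if \(\lambda_{\sigma,\mu}>0\) and to root \(2\) otherwise. The incident slopes are the edge weights. The reference slopes are the same, except that edges into switches have slope zero. All disturbances are \(N(0,1)\), except that those of the roots are \(N(1,1)\) in the incident regime. The score is
\[
\tau(x)=\sum_{\sigma,\mu}|\lambda_{\sigma,\mu}|\,x_{o(\sigma,\mu)}^k .
\]
This instance is simple and has the stated size.

Given the bits, \(x_{o(\sigma,\mu)}=\mu g_\sigma x_{\rm root}+G_\sigma\), where \(G_\sigma\) collects the disturbances inside the copy. The pair \((g_\sigma,G_\sigma)\) is independent of the root, and its law does not depend on \(\mu\). Let \(z\sim N(0,1)\) be independent of this pair. By~\eqref{eq:owen}, the root's law receives
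\[
\varphi_\sigma(\mu)=\int_0^1\E_t\bigl[(\mu g_\sigma(1+z)+G_\sigma)^k-(\mu g_\sigma z+G_\sigma)^k\bigr]\,dt
\]
from the score \(x_{o(\sigma,\mu)}^k\), where the expectation now includes the disturbances. The other root receives nothing from this score.

The function \(\varphi_\sigma\) is a polynomial of degree at most \(k\) with \(\varphi_\sigma(0)=0\). Its coefficient of \(\mu^k\) is \(c_k\int_0^1\E_tg_\sigma^k\,dt\), where \(c_k=\E[(1+z)^k-z^k]\) is a positive integer. A \(k\)th finite difference returns \(k!\) times this coefficient. Applying~\eqref{eq:polar} and then~\eqref{eq:filter} gives
\begin{equation}
\Phi_{\mathtt Q_1}-\Phi_{\mathtt Q_2}
=\sum_{\sigma,\mu}\lambda_{\sigma,\mu}\varphi_\sigma(\mu)
=2^k(k!)^2c_kC_0\,[t^J]F,
\label{eq:realized}
\end{equation}
as required.
\end{proof}

\subsection{Quadratic scores: proof of Theorem~\ref{thm:quadratic}}
\label{app:quadratic}

\begin{proof}
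Take a 3-uniform hypergraph on \(\{0,\ldots,n-1\}\). For a list of vertices, let \(\chi\) be \(1\) if they are distinct and all their triples are edges, and \(0\) otherwise. Write \(i=(i_1,i_2)\) and \(j=(j_1,j_2)\) for ordered pairs of vertices. The number of ordered 5-cliques is
\begin{equation}
N=\sum_{i,j,z}\chi(i,j)\,\chi(z,i)\,\chi(z,i_1,j)\,\chi(z,i_2,j),
\label{eq:cliques}
\end{equation}
because every three of the five positions occur together in some factor.

The construction of \citet{behrend1946} gives, in time \(n^{1+o(1)}\), an integer \(L=n^{1+o(1)}\) and an injection \(a:\{0,\ldots,n-1\}\to\{0,\ldots,L\}\) such that
\begin{equation}
a(z_1)+a(z_2)=2a(z_3)\quad\Longrightarrow\quad z_1=z_2=z_3.
\label{eq:behrend}
\end{equation}
Put \(H=2L+1\) and \(J_0=2L+H(n-1)\). A \emph{delay} is three new switches in series. It multiplies a signal by an independent variable of mean \(\vartheta=t^3\). We build the network in four stages.

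\emph{Stage 1.} Attach a chain of \(J_0\) delays to the input, and let \(S_w\) be the signal after \(w\) of them. For each pair \(i\), form
\[
X_i=\sum_z\chi(z,i)\,S_{a(z)+Hi_2}.
\]

\emph{Stage 2.} Apply Lemma~\ref{lem:pair} to the pairs \((X_i,1)\). The resulting signals satisfy
\[
\E_t[X_i^*Y_{i'}^*]=\nu\,\mathbf 1\{i=i'\}\sum_{z_1}\chi(z_1,i)\,\vartheta^{a(z_1)+Hi_2}.
\]

\emph{Stage 3.} For each vertex \(c\), feed \(\sum_{i:i_1=c}Y_i^*\) into its own chain of \(L\) delays. Let \(S_{c,w}\) be the signal after \(w\) of them. For each pair \(j\), form
\[
U_j=\sum_i\chi(i,j)X_i^*,\qquad V_j=\sum_{c,z}\chi(z,c,j)\,S_{c,a(z)}.
\]
The new delays are independent of the signals from Stage 2, so
\[
\E_t[U_jV_j]=\nu\sum_{i,z_1,z_2}\chi(i,j)\,\chi(z_1,i)\,\chi(z_2,i_1,j)\,\vartheta^{a(z_1)+a(z_2)+Hi_2}.
\]

\emph{Stage 4.} Apply Lemma~\ref{lem:pair} to the pairs \((U_j,V_j)\), and put \(X=\sum_jU_j^*\). Then \(\E_t[XV_j^*]=\nu\,\E_t[U_jV_j]\). Build a last chain with summing nodes numbered \(J_0,\ldots,1,0\), where node \(w+1\) feeds node \(w\) through one delay. Whenever \(\chi(z,h,j)=1\), feed \(V_j^*\) into node number
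\[
2L-2a(z)+H(n-1-h).
\]
Let \(Y\) be the signal at node \(0\). A signal entering at node \(w\) passes through exactly \(w\) delays. Hence \(F(t)=\E_t[XY]\) equals
\[
\nu^2\sum_{i,j,h,z_1,z_2,z_3}\chi(i,j)\,\chi(z_1,i)\,\chi(z_2,i_1,j)\,\chi(z_3,h,j)\,
\vartheta^{J_0+a(z_1)+a(z_2)-2a(z_3)+H(i_2-h)}.
\]

\emph{The coefficient.} We have \(|a(z_1)+a(z_2)-2a(z_3)|<H\). Together with~\eqref{eq:behrend}, this shows that the exponent of \(\vartheta\) equals \(J_0\) exactly when \(h=i_2\) and \(z_1=z_2=z_3\). These terms sum to~\eqref{eq:cliques}. The three exponents in \(\nu^2=64(t^2-2t^3+t^4)\) are distinct modulo \(3\). Therefore
\[
[t^{3J_0+2}]F=64N.
\]

\emph{The size.} The network has \(O(n^2+nL)=n^{2+o(1)}\) nodes and \(O(n^4)\) edges, and \(\deg F\le6J_0+4\). Lemma~\ref{lem:realize} with \(k=2\) produces, in time \(n^{4+o(1)}\), a simple instance with \(d=n^{2+o(1)}\). In it, \(\Phi_{\mathtt Q_1}=\Phi_{\mathtt Q_2}\) if and only if \(N=0\). An \(O(d^{5/2-\varepsilon})\) algorithm would detect 5-cliques in time \(n^{4+o(1)}+n^{5-2\varepsilon+o(1)}\), contradicting HC.
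\end{proof}

\subsection{The algorithm: proof of Theorem~\ref{thm:upper}}
\label{app:upper}

\begin{proof}
\emph{Correctness.} For any indices \(a<j\), exactly one split in Appendix~\ref{app:algorithm} has \(a\in I_1\) and \(j\in I_2\). Its update occurs after \(\{a\}\) is processed and before \(\{j\}\) is. By induction on \(j\), the sums~\eqref{eq:contract} are complete when~\eqref{eq:recursion} uses them.

\emph{Cost of one update.} Write \(n=d'+1=O(d)\) and \(h=|I_1|=|I_2|\), and fix \(s\ge2\). Group the tuples by the set \(R\subseteq[k]\) of positions attaining their maximum \(a\in I_1\). There are \(O(1)\) groups. Each has \(|R|\ge2\) and is stored in an array of size \(hn^{k-|R|}\). There are three cases.
\begin{itemize}
\item Some position \(b\le s\) lies outside \(R\). Sum over \(i_b\) first. This multiplies an \(h\times n\) matrix by a matrix with \(n\) rows and at most \(hn^{k-3}\) columns. The result has at most \(h^2n^{k-3}\) entries. The remaining factors and sums cost \(O(1)\) per entry.
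\item \(R=[s]\). The update multiplies the \(h\times h\) matrix with entries \(M_{ja}^s\) by a matrix with \(h\) rows and at most \(n^{k-2}\) columns.
\item \(R\) strictly contains \([s]\). Then \(|R|\ge3\), and we add the at most \(h^2n^{k-3}\) terms directly.
\end{itemize}
Each matrix product splits into at most \((n/h)^{k-2}\) products of an \(h\times h\) matrix by an \(h\times h^{k-2}\) matrix. Since \(\omega_k\ge k-1\), all three cases cost \(O((n/h)^{k-2}h^{\omega_k+\varepsilon})\).

\emph{Cost of the gradient.} There are \(O(n/h)\) updates for each power of two \(h\). Their total cost is of order
\[
\sum_h(n/h)^{k-1}h^{\omega_k+\varepsilon}=O(d^{\omega_k+\varepsilon}).
\]
The singletons cost \(O(d^{k-1})\), and computing \(M\) costs \(O(d^{\omega_3+\varepsilon})\). The program is division-free and agrees with \(\widetilde T\) on \([0,1]^{2d}\), so it computes that polynomial everywhere. Reverse differentiation returns all partial derivatives for a constant factor more \citep{baur1983}.

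\emph{Quadrature.} Expand each \(x_j\) as a sum over directed paths. One path involves at most \(\ell-1\) function players and one law player. So \(v\) is a sum of games that each depend on at most \(k\ell\) players, and \(\deg\widetilde T\le k\ell\). The integrands in~\eqref{eq:owen} are thus determined by their values at \(t=0,\ldots,k\ell-1\). Integrating the interpolants gives the stated operation count.

\emph{Running time.} The path expansion also shows that every \(v(U)\) is an integer of size \(d^{O(\ell)}\). Hence \(\widetilde T\) has integer coefficients, and \((k\ell)!\,\Phi_u\) is an integer of size \(d^{O(\ell)}\). For large \(d\), the program can be run modulo any prime above \(kd\). Indeed, its only denominators come from interpolation, from~\eqref{eq:polar}, and from fixed matrix multiplication schemes. A nonzero integer of size \(d^{O(\ell)}\) has \(O(\ell)\) prime factors above \(kd\). So a random prime in \([d^3,2d^3]\) solves \Tie\ with error \(o(1)\). For \Exact, use the first \(O(\ell)\) primes above \(kd\) and the Chinese remainder theorem.
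\end{proof}

\subsection{Size and depth: proof of Theorem~\ref{thm:seth}}
\label{app:seth}

\begin{proof}
Let \(c=1\) for part (i) and \(c=2\) for part (ii). Choose \(\gamma'\in(0,\gamma)\) with \(\gamma'>\gamma-\varepsilon/2\). Take a \(q\)-CNF formula with \(n\) variables and \(m=n^{O(1)}\) clauses, and put
\[
n_1=\Bigl\lceil\frac n{k-1+c\gamma'}\Bigr\rceil,\qquad a=\lceil\sqrt{\gamma'n_1}\,\rceil,\qquad A=2^a.
\]
Add unused variables to reach \(n'=(k-1)n_1+ca^2\). Split the variables into \(k-1\) \emph{stored} blocks of size \(n_1\) and \(c\) \emph{guessed} blocks of size \(a^2\). The network will choose the guessed blocks afresh for every clause.

\emph{Step 1: a consistency check.}
View an assignment to a guessed block as a vector of digits \(y\in\{0,\ldots,A-1\}^a\). With \(G=mA\), define
\[
\psi_l(z)=zG^{l-1}+z^2G^a,\qquad \psi(y)=\sum_{l=1}^a\psi_l(y_l),\qquad W=2A^2G^a.
\]
Then \(0\le\psi_l(z)\le W\) for every digit \(z\), and \(W=2^{\gamma'n_1+o(n)}\). We claim that
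\begin{equation}
\sum_{r=1}^m\psi(y^{(r)})=m\,\psi(y^{(0)})
\quad\Longleftrightarrow\quad y^{(1)}=\cdots=y^{(m)}=y^{(0)}.
\label{eq:consistent}
\end{equation}
The backward implication is clear. For the forward one, neither side has a carry in its lowest \(a\) base-\(G\) digits. So \(\sum_ry^{(r)}=my^{(0)}\) and \(\sum_r\|y^{(r)}\|^2=m\|y^{(0)}\|^2\). Together these give \(\sum_r\|y^{(r)}-y^{(0)}\|^2=0\).

\emph{Step 2: operations on a table.}
We maintain a signal \(X_{b,i}\) for each stored block \(b\) and each assignment \(i\) to it. We also maintain signals \(Y_0,Y_1\), whose index is a flag recording whether the current clause is satisfied. Consider the table
\[
\pi(i_1,\ldots,i_{k-1};f)=\E_t\Bigl[Y_f\prod_{b=1}^{k-1}X_{b,i_b}\Bigr].
\]
Initially \(X_{b,i}=Y_0=1\) and \(Y_1=0\). Put \(S=m(k-1)\), \(K=S+1\), and \(\Lambda=2^{n'(m+1)+1}\). Let \(\mathrm{sat}(\cdot)\) indicate that a partial assignment satisfies the current clause. We use three operations.
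\begin{itemize}
\item \emph{Read stored block \(b\).} Apply Lemma~\ref{lem:pair} to all pairs \((X_{b,i},Y_f)\), indexed by \((i,f)\). Set
\[
X_{b,i}\leftarrow\sum_fX^*_{i,f},\qquad
Y_{f'}\leftarrow\sum_{(i,f):\,f\vee\mathrm{sat}(i)=f'}Y^*_{i,f}.
\]
The other blocks' signals depend only on old bits. The new table entry at \((\mathbf i;f')\) is therefore \(\nu\sum_{f:\,f\vee\mathrm{sat}(i_b)=f'}\pi(\mathbf i;f)\).
\item \emph{Guess digit \(l\) of the first guessed block.} For each flag \(f\) and digit \(z\), pass \(Y_f\) through its own chain of \(K\psi_l(z)\) new switches. Let the new \(Y_{f'}\) sum the results over the pairs with \(f\vee\mathrm{sat}(z)=f'\). The new table entry is the sum of \(t^{K\psi_l(z)}\pi(\mathbf i;f)\) over those pairs.
\item \emph{Guess digit \(l\) of the second guessed block} (when \(c=2\)). Do the same with a chain of \(\psi_l(z)\log_2\Lambda\) doublings. The factor \(t^{K\psi_l(z)}\) becomes \(\Lambda^{\psi_l(z)}\).
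\end{itemize}

\emph{Step 3: the network.}
In round \(0\), guess every digit, taking \(\mathrm{sat}=0\) and using \(m(W-\psi_l(z))\) in place of \(\psi_l(z)\). In round \(r\in[m]\), read every stored block and guess every digit for clause \(r\). End that round with \((Y_0,Y_1)\leftarrow(Y_1,0)\), which discards the choices that fail the clause. After round \(m\), put \(X_b=\sum_iX_{b,i}\) for \(b<k\) and \(X_k=Y_0\). The table updates give
\[
F(t)=\E_t[X_1\cdots X_k]=\nu^S\sum_{w,w'}N_{w,w'}\,t^{Kw}\Lambda^{w'}.
\]
Here \(N_{w,w'}\) counts the stored assignments and sequences of guesses that pass all \(m\) rounds and have exponent totals \(w\) and \(w'\). When \(c=1\), only \(w'=0\) occurs. Every count is at most \(2^{n'(m+1)}<\Lambda\).

Let \(J_0=maW\). Guesses \(y^{(0)},\ldots,y^{(m)}\) for one block have total \(J_0+\sum_{r\ge1}\psi(y^{(r)})-m\psi(y^{(0)})\). By~\eqref{eq:consistent}, this equals \(J_0\) exactly when the guesses agree. The number of satisfying assignments is thus \(N_{J_0,0}\) when \(c=1\), and \(N_{J_0,J_0}\) when \(c=2\). Since \(\nu^S=8^St^S(1-t)^S\) and \(S<K\),
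\begin{equation}
[t^{S+KJ_0}]F=8^S\sum_{w'}N_{J_0,w'}\Lambda^{w'}.
\label{eq:sat}
\end{equation}

\emph{Step 4: the reduction.}
The network has at least \(2^{n_1}\) nodes, and at most \(2^{n_1+o(n)}\) nodes and edges. Its depth and the degree bound \(D=2S+2KJ_0\) are at most \(2^{\gamma'n_1+o(n)}\). Apply Lemma~\ref{lem:realize} to the coefficient~\eqref{eq:sat}. In time \(d^{1+o(1)}\) we obtain a simple instance with \(d=2^{n_1+o(n)}\) nodes, \(d^{1+o(1)}\) edges, and depth at most \(d^\gamma\) for large \(n\).

For \(c=1\), the two root attributions tie exactly when the formula is unsatisfiable. For \(c=2\), each \(\varphi_\sigma(\mu)\) in~\eqref{eq:realized} is an attribution for a single-power score. So \(O(1)\) calls to \Exact\ determine~\eqref{eq:sat}. After division by \(8^S\), its base-\(\Lambda\) digit in position \(J_0\) counts the satisfying assignments. These numbers have \(d^{1+o(1)}\) bits, so the final arithmetic takes time \(d^{1+o(1)}\).

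An algorithm with exponent \(k-1+c\gamma-\varepsilon\) would therefore decide the formula in time \(2^{\rho n+o(n)}\), where
\[
\rho=\frac{\max\{1,\ k-1+c\gamma-\varepsilon\}}{k-1+c\gamma'}<1.
\]
As \(\rho\) does not depend on \(q\), this contradicts SETH.
\end{proof}

\subsection{Feedback: proof of Corollary~\ref{cor:feedback}}
\label{app:feedback}

\begin{proof}
Take a switch network with \(V\) nodes, \(V\) large, and an output \(o\) with signal \(g\). Then \(|g|\le2^V\). Give it slopes as in Sec.~\ref{app:realize} and standard Gaussian disturbances. Let the mean of the input disturbance \(e_1\) move from \(0\) to \(1\). Add an unchanged edge from \(o\) to the input with slope \(\theta=2^{-V^2}\). The loop gain is \(\theta g\), and \(|\theta g|\le1/2\).

Each hybrid has a unique solution, in which \(x_o=(ge_1+G)/(1-\theta g)\). Here \(G\) is a linear combination of the other disturbances. For the score \(x_o^2\), equation~\eqref{eq:owen} gives
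\[
(V+1)!\,\Phi_{\mathtt Q_1}=(V+1)!\int_0^1\E_t\frac{g^2}{(1-\theta g)^2}\,dt=\sum_{j\ge0}I_j\theta^j,
\]
where \(I_j=(j+1)(V+1)!\int_0^1\E_tg^{j+2}\,dt\). Each \(I_j\) is an integer, because \(\E_tg^{j+2}\) is an integer polynomial of degree at most \(V\). Also \(|I_j|\le(j+1)(V+1)!\,2^{V(j+2)}\). For fixed \(i\), it follows that \(\sum_{j>i}|I_j|\theta^{j-i}=o(1)\). Successive rounding therefore recovers \(I_0,\ldots,I_{k-2}\) from \(kV^2\) binary places of \(\Phi_{\mathtt Q_1}\).

A polynomial-time algorithm would thus compute \(\int_0^1\E_tg^k\,dt\) in time \(O(V^\beta)\) for every fixed \(k\), with \(\beta\ge1\) independent of \(k\). Apply this to the \(2^k\) signals \(g_\sigma\) of the filtered network from Sec.~\ref{app:seth}, with \(c=1\) and \(\gamma'=1/2\). By~\eqref{eq:polar}, \eqref{eq:filter}, and~\eqref{eq:sat}, the answers decide satisfiability. Here \(V=2^{n/(k-1/2)+o(n)}\), so any \(k>\beta+1\) contradicts SETH.
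\end{proof}

\end{document}
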